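\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\dr}{{\mathfrak d}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Rba}{R_{\rm Bayes}}
\newcommand{\Rnm}{R_{\rm nor}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\title{A Note on the Exact Admissibility Constant of Symmetric
Regularized Estimators in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian sequence model, no estimator can reduce the risk of a
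convex penalized least squares estimator, at every parameter value,
below a universal fraction of that risk. \citet{CGZ} placed the best
such fraction between $6.05\times10^{-6}$ and $1/2$ and asked for its
value. We show that it is exactly $1/2$, in every sufficiently large
dimension, for two classes of convex constraints and penalties. The
first consists of those invariant under permutations and sign changes
of a vector. The second consists of those depending only on the
singular values of a matrix of bounded aspect ratio. These classes
contain $\ell_p$ constraints, SLOPE and nuclear norm regularization,
with arbitrary tuning parameters. The value of the constant without
symmetry remains open.
\end{abstract}

\section{Introduction}

Suppose that $X\sim N(\theta,I_n)$, where $\theta$ lies in a known
nonempty closed convex set $\Theta\subseteq\R^n$. For a lower
semicontinuous convex function $f:\Theta\to\R$, consider the estimator
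\begin{equation}\label{est}
 \widehat\theta(X;\Theta,f):=\argmin_{\alpha\in\Theta}
 \Big(\frac12\|X-\alpha\|^2+f(\alpha)\Big)
\end{equation}
and its risk $R(\theta):=\E_\theta\|\widehat\theta(X;\Theta,f)-\theta\|^2$,
where $\|\cdot\|$ is the Euclidean norm. Following \citet{CGZ}, we call
this estimator \emph{$C$-admissible} if every estimator $\dr$ satisfies
\[
 \E_\theta\|\dr(X)-\theta\|^2\ge C\,R(\theta)
 \qquad\text{for at least one }\theta\in\Theta .
\]
We call it \emph{$C$-Bayes} if some prior $w$ on $\Theta$ has Bayes risk
$\Rba(w)\ge C\int R\,dw$, with the integral finite. The second property
implies the first.

\citet{Cha} discovered that, for $f\equiv0$, the estimator \eqref{est}
is $C$-admissible with a universal $C>0$. \citet{CGZ} allowed a general
$f$ and proved that the largest universal constant $C^*$ satisfies
\begin{equation}\label{known}
 6.05\times10^{-6}\le C^*\le\frac12 .
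\end{equation}
They left its exact value as an open problem. \citet{KPR} gave a fixed
point proof of Chatterjee's theorem and reported that it yields a
constant of order $10^{-3}$.

The upper bound in \eqref{known} comes from a very short interval in
dimension one. It is natural to suspect that much larger uniform
improvements become possible in high dimensions, where shrinkage is most
effective. We show that this does not happen for the standard symmetric
regularizers. We consider two models.
\begin{itemize}
\item[(V)] \emph{Vectors.} The sample space is $\R^N$ and $n=N$. The
group $G$ consists of all permutations and sign changes of the
coordinates.
\item[(M)] \emph{Matrices.} The sample space is $\R^{N\times M}$ with the
Frobenius norm and $n=NM$. Here $N\le M\le\Lambda N$, where $\Lambda\ge1$
is fixed throughout the paper. The group $G$ consists of the maps
$x\mapsto OxQ^{T}$ with $O$ and $Q$ orthogonal.
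\end{itemize}
The pair $(\Theta,f)$ is called \emph{symmetric} if both $\Theta$ and $f$
are invariant under $G$. Examples in model (V) are $\ell_p$ balls and
penalties for $p\ge1$, the LASSO, the elastic net and the sorted
$\ell_1$ penalty (SLOPE). Examples in model (M) are the nuclear,
Schatten and operator norms. Sums of such penalties and intersections of
such constraints are again symmetric.

\begin{theorem}\label{main}
There is a number $N_0$, universal in model (V) and depending only on
$\Lambda$ in model (M), with the following property. For every $N\ge N_0$
and every symmetric pair $(\Theta,f)$, the estimator
$\widehat\theta(X;\Theta,f)$ is $\frac12$-Bayes, and hence
$\frac12$-admissible.
\end{theorem}

There is no remainder term in this theorem, and $N_0$ does not depend on
$\Theta$ or $f$. In particular, the risk may be arbitrarily small and the
tuning parameters may be chosen badly. We do not compute $N_0$. In model
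(V), the proof works for every $N\ge1$ if $R(0)\le\eta_0n$, where
$\eta_0>0$ is universal. Our argument uses symmetry in an essential way
and does not determine the unrestricted constant $C^*$.

\subsection{Connections to the normalized minimax risk}

The normalized minimax risk of \citet{CGZ} is
\[
 \Rnm(\Theta;f):=\inf_{\dr}\sup_{\theta\in\Theta}
 \frac{\E_\theta\|\dr(X)-\theta\|^2}{R(\theta)},
\]
with $0/0=1$. The constant $C^*$ is its infimum over all $n$, $\Theta$ and
$f$. The next result evaluates this infimum over symmetric pairs. It also
shows that the extreme value can be approached, as $N\to\infty$, only
when $R(0)=o(n)$.

\begin{theorem}\label{sharp}
The following statements hold in both models.
\begin{enumerate}
\item For each fixed sample space with $N\ge N_0$,
\[
 \inf\{\Rnm(\Theta;f):(\Theta,f)\text{ is symmetric}\}=\frac12 .
\]
\item For every $\eta>0$, there are $c>0$ and $N_1$, depending only on
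$\eta$ and $\Lambda$, such that $\Rnm(\Theta;f)\ge\frac12+c$ for all
symmetric pairs with $N\ge N_1$ and $R(0)\ge\eta n$.
\item If $\Theta$ is the centered Euclidean ball of radius $a_n>0$ and
$a_n=o(\sqrt n)$, then $\Rnm(\Theta;0)\to\frac12$ and
$R(0)/a_n^2\to1$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Proof sketch}

When the data carry almost no information, the estimator \eqref{est} can
behave like an independent draw from the prior. Such a draw has twice the
risk of the prior mean, which explains the constant $1/2$. To prove an
exact bound, we must show that the little information present benefits
the estimator \eqref{est} enough to offset what it gives to the Bayes
estimator.

Except in one easy case, our prior is uniform on the $G$-orbit of a single
point $\theta$. For such a prior, the data, the estimator and the
posterior mean are brought to sorted diagonal form by the same element of
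$G$. The main task is to choose $\theta$.

If $R(0)$ is of order $n$, we choose $\theta$ so that the estimator stays
close to the orbit of $\theta$. The estimator then nearly maximizes, over
this orbit, the inner product with the posterior mean. We show that it
beats a draw from the posterior by a margin of order $n$, which absorbs
all approximation errors.

If $R(0)$ is a small multiple of $n$, the margin can be too small to
absorb any fluctuation of the estimator. We then let $\theta$ maximize a
penalized squared norm over $\Theta$, so that the fluctuations have a
favorable sign. All remaining losses are of order $R(0)^2/n$, while the
correlation of the estimator with $\theta$ is a large multiple of this
quantity.

Several ideas come from earlier work. The reduction to $C$-Bayes
estimators is that of \citet{Cha} and \citet{CGZ}. Our fixed point is a
sorted version of the one in \citet{KPR}. The factor two for estimators
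distributed like the prior, and its relation to optimal transport, appear
in \citet{BM} and \citet{FMM}. \citet{Cel} used sorting and
concentration to show that symmetrically penalized estimators are
approximately separable.

Section \ref{rsk} states the risk identities and estimates that we need.
Theorems \ref{main} and \ref{sharp} are proved in Sections \ref{mp} and
\ref{eg}, and the lemmas of Section \ref{rsk} are proved in Section
\ref{prr}.

\section{Risk Behavior under Orbit Priors}\label{rsk}

Fix a symmetric pair $(\Theta,f)$ and write
\[
 T(x):=\widehat\theta(x;\Theta,f),\qquad D(x):=x-T(x),\qquad
 v:=R(0),\qquad \nu:=\sqrt{n/N}.
\]
Under $\E_\theta$ we have $X=\theta+Z$ with $Z$ standard Gaussian, and we
abbreviate $T(X)$ to $T$. For a random vector $Y$, let
$\Var Y:=\E\|Y-\E Y\|^2$. Unless stated otherwise, $c$ and $C$ denote
positive universal constants that may change from line to line.

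Let $s(x)\in\R^N$ list, in decreasing order, the absolute values of the
coordinates of $x$ in model (V) and the singular values of $x$ in model
(M). Let $\|x\|_k$ be the $\ell_k$ norm of $s(x)$. The range of $s$ is the
cone $\K:=\{u:u_1\ge\dots\ge u_N\ge0\}$. In model (M), we identify vectors
in $\R^N$ with diagonal $N\times M$ matrices. Every $x$ equals $g\,s(x)$
for some $g\in G$. The rearrangement inequality and von Neumann's trace
inequality give
\begin{equation}\label{vn}
 \ip xy\le\ip{s(x)}{s(y)},\qquad \|s(x)-s(y)\|\le\|x-y\| .
\end{equation}
We also need the fourth moment bound
\begin{equation}\label{four}
 \E_\theta\|X\|_4^4\le\|\theta\|_4^4+6\nu^2\|\theta\|^2+3N\nu^4 .
\end{equation}
This is an equality in model (V). In model (M), expanding the trace shows
that the left side equals
$\|\theta\|_4^4+(N+M+1)(2\|\theta\|^2+NM)$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item If $x\in\Theta$ and $0\le u_i\le s_i(x)$ for all $i$, then
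$u\in\Theta$.
\item If $F$ is a differentiable, convex and $G$-invariant function, then
$\nabla F(gx)=g\nabla F(x)$ for $g\in G$, and $\nabla F(\K)\subseteq\K$.
\item The maps $T$ and $D$ are $1$-Lipschitz and vanish at zero. They are
the gradients of convex invariant functions $\phi$ and $V$ such that
$\phi(x)+V(x)=\|x\|^2/2$ and
\[
 \tfrac12\|T(x)\|^2\le\phi(x)\le\ip{T(x)}x,\qquad
 \tfrac12\|D(x)\|^2\le V(x)\le\ip{D(x)}x .
\]
\item Both $R(\theta)$ and $\E_\theta\|T\|^2$ are at most
$(\sqrt v+\|\theta\|)^2$.
\end{enumerate}
\end{lemma}

For $\theta\in\Theta\cap\K$, let $w_\theta$ be the law of $g\theta$, where
$g$ has the Haar distribution on $G$. The posterior mean under $w_\theta$
is
\[
 m(x)=\nabla\log\int_G e^{\ip{g\theta}{x}}\,dg ,
\]
so Lemma \ref{basic}(2) applies to it. We abbreviate $m(X)$ to $m$. By
equivariance, an invariant function of the parameter and the data has the
same expectation under the prior $w_\theta$ as under $\E_\theta$.
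Conditioning on $X$ therefore gives
\begin{equation}\label{qb}
 \begin{split}
 q(\theta)&:=\E_\theta\|m\|^2=\E_\theta\ip m\theta,\qquad
 \E_\theta\ip mX=\|\theta\|^2,\\
 \beta(\theta)&:=\E_\theta\ip T\theta=\E_\theta\ip Tm
 =\E_\theta\ip{s(T)}{s(m)} .
 \end{split}
\end{equation}
The last equality follows from Lemma \ref{basic}(2). Since
$\Rba(w_\theta)=\|\theta\|^2-q(\theta)$, we obtain
\begin{equation}\label{S}
 S(\theta):=2\Rba(w_\theta)-R(\theta)
 =\|\theta\|^2-\E_\theta\|T\|^2+2\beta(\theta)-2q(\theta).
\end{equation}
The risk $R$ is constant on orbits. Hence the estimator is
$\frac12$-Bayes as soon as $S(\theta)\ge0$ for one
$\theta\in\Theta\cap\K$.

The next two lemmas will be used when $v/n$ is small. The first bounds
what the Bayes estimator can learn when $\theta$ has no large entry. The
second shows that the estimator then rarely has large entries either.

\begin{lemma}\label{second}
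Let $\theta\in\Theta\cap\K$. In model (V),
\[
 q(\theta)\le\frac{7\|\theta\|^2}{n}\sum_{i}\theta_i^2
 e^{5\theta_1\theta_i/4}.
\]
In model (M), $q(\theta)\le128\|\theta\|^4/n$ whenever
$\theta_1\le\sqrt N/3$.
\end{lemma}

\begin{lemma}\label{tail}
Suppose that $\epsilon:=100v/n>0$, and let $\theta\in\Theta\cap\K$ satisfy
$\|\theta\|^2\le\epsilon n$.
\begin{enumerate}
\item In model (V), let $\epsilon$ be smaller than a universal constant.
Put $\lambda:=\sqrt{2\log(1/\epsilon)}$ and
$\chi(r):=r^2e^{4\lambda r/5}$. If $\theta_1\le5\lambda/8$, then
\[
 \E_\theta\sum_i\chi(s_i(T))\le\frac14\sum_i\chi(\theta_i)+C\epsilon n .
\]
\item In model (M), let $0<\rho\le1/16$. Let $\epsilon$ be small enough and
$N$ large enough, in terms of $\rho$ and $\Lambda$ only. If
$\theta_1\le\rho\sqrt N$, then
\[
 \E_\theta\sum_i\big(s_i(T)^2-\rho^2N\big)_+\le\rho^4/\Lambda .
\]
\end{enumerate}
\end{lemma}

The last two lemmas will be used when $v$ is of order $n$. Put
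\[
 \mu_k(x):=\frac1N\sum_i\Big(\frac{s_i(x)}{\nu}\Big)^k,
 \qquad\text{so that}\quad\|x\|^2=n\mu_2(x).
\]

\begin{lemma}\label{var}
In both models, $\Var s(X)\le3N^{1/4}(\|\theta\|^2+n)^{1/2}$ under
$\E_\theta$.
\end{lemma}

\begin{lemma}\label{strict}
For all $c_1,C_1>0$, there is $c_2=c_2(c_1,C_1,\Lambda)>0$ such that the
following holds. If $N\ge2$, and $\theta\in\Theta\cap\K$ satisfies
$\mu_2(\theta)\ge c_1$ and $\mu_3(\theta)\le C_1$, then
\[
 \Delta(\theta):=\E_\theta\ip\theta{s(m)}-q(\theta)\ge c_2n .
\]
\end{lemma}

\section{Proof of Theorem \ref{main}}\label{mp}

If $v=0$, the point mass at zero is a suitable prior. We first find
$\eta_0>0$ such that the conclusion holds when $0<v\le\eta_0n$. We then
treat $v\ge\eta n$ for an arbitrary fixed $\eta>0$. Taking $\eta=\eta_0$
proves the theorem.

\medskip\noindent
\textbf{Small Risk Case.} Assume that $0<v\le\eta_0n$ and let
$\epsilon:=100v/n$. Define a function $h$ on $[0,\infty)$ and a level $b$
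by
\[
 \begin{array}{lll}
 h(r):=70\epsilon\chi(r),\quad& 70\epsilon\, e^{4\lambda b/5}=1\quad
 &\text{in model (V)},\\[3pt]
 h(r):=(r^2-b^2)_+,& b:=\rho\sqrt N&\text{in model (M)}.
 \end{array}
\]
Here $\rho\le1/16$ is a universal constant that will be fixed at the end.
None of the constants $c,C$ below depends on it. After $\rho$, we choose
$\eta_0$ small and, in model (M) only, $N$ large. Put
\[
 H(x):=\sum_ih(s_i(x)),\qquad U(x):=\|x\|^2-H(x),\qquad
 \Theta_b:=\{\theta\in\Theta\cap\K:\theta_1\le b\}.
\]
In model (V) we have $0<b\le5\lambda/8$, so $5b/4\le4\lambda/5$. Lemma
\ref{second} thus shows that, in both models, every $\theta\in\Theta_b$
with $\|\theta\|^2\le\epsilon n$ satisfies
\begin{equation}\label{qsmall}
 q(\theta)\le\frac{\|\theta\|^2}{10}
 \qquad\text{and}\qquad
 q(\theta)\le\frac{H(\theta)}{10}+128\epsilon^2n .
\end{equation}

Suppose first that $\Theta_b$ contains a point of squared norm at least
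$\epsilon n$. By scaling, it contains a point $\theta$ with
$\|\theta\|^2=\epsilon n=100v$. Then $\Rba(w_\theta)\ge90v$ by
\eqref{qsmall}, and $R(\theta)\le121v$ by Lemma \ref{basic}(4). So
$S(\theta)\ge0$. We may therefore assume that
\begin{equation}\label{alt}
 \|\theta\|^2<\epsilon n\qquad\text{for all }\theta\in\Theta_b .
\end{equation}
We claim that
\begin{equation}\label{EH}
 \E_\theta H(T)\le\tfrac14H(\theta)+C\epsilon^2n
 \qquad\text{for all }\theta\in\Theta_b .
\end{equation}
In model (V), this is Lemma \ref{tail}(1). In model (M) with
$\epsilon n>b^2$, we have $\epsilon^2n>\rho^4/\Lambda$, and Lemma
\ref{tail}(2) applies. In model (M) with $\epsilon n\le b^2$, assumption
\eqref{alt} excludes $(b,0,\dots,0)$ from $\Theta$. Lemma \ref{basic}(1)
then shows that $s_1<b$ on $\Theta$, so $H(T)=0$.

From now on, let $\theta$ maximize $U$ over the compact set $\Theta_b$.
Replacing each $s_i(x)$ by $s_i(x)\wedge b$ does not decrease $U(x)$.
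Hence $\theta$ maximizes $U$ over all of $\Theta$, and in particular
$U(T)\le U(\theta)$. Applying \eqref{EH} at the origin gives
\begin{equation}\label{Ulow}
 \|\theta\|^2\ge U(\theta)\ge\E_0U(T)\ge v-C\epsilon^2n\ge v/2
\end{equation}
for small $\eta_0$. By \eqref{S}, \eqref{qsmall} and \eqref{EH},
\[
 S(\theta)\ge\E_\theta\big[U(\theta)-U(T)\big]+\tfrac12H(\theta)
 +2\beta(\theta)-C\epsilon^2n .
\]
The first three terms on the right are nonnegative. Suppose, for a
contradiction, that $S(\theta)<0$. Then each of these terms is at most
$C\epsilon^2n$. Using \eqref{qsmall} and \eqref{EH} again, we get
\begin{equation}\label{all}
 \E_\theta\big[U(\theta)-U(T)\big]+\E_\theta H(T)+q(\theta)+\beta(\theta)
 \le\frac{Cv^2}{n}.
\end{equation}
We will contradict the bound on $\beta(\theta)$ by showing that both $T$
and $m$ have large $\|\cdot\|_1$ norms.

We start with $T$. In model (M), let $\A:=\{U(T)\ge v/4\}$. Since
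$U(T)\le b\|T\|_1$, we have $\|T\|_1\ge v/(4\rho\nu)$ on $\A$. In model
(V), let
\[
 \A:=\Big\{U(T)\ge v/4,\ \ \sum_i\chi(s_i(T))\le\sqrt\lambda\,v\Big\}.
\]
Since $\chi(r)\ge4\lambda r^3/5$, the Cauchy--Schwarz inequality gives
$\|T\|_1\ge\|T\|^4/\|T\|_3^3\ge\sqrt\lambda\,v/20$ on $\A$. In both
models, therefore,
\begin{equation}\label{T1}
 \|T\|_1\ge Kv/\nu\quad\text{on }\A,
\end{equation}
where $K=1/(4\rho)$ in model (M) and $K=\sqrt\lambda/20$ in model (V).
By \eqref{Ulow}, \eqref{all} and Markov's inequality, $\P_\theta(\A^c)$ is
at most $C\epsilon$ in model (M) and at most
$C\epsilon+C/\sqrt\lambda$ in model (V). It tends to zero with $\eta_0$.

We turn to $m$. By \eqref{qb}, \eqref{qsmall} and \eqref{Ulow},
$\E_\theta\ip mZ=\|\theta\|^2-q(\theta)\ge0.45v$. H\"older's inequality and
\eqref{all} bound the contribution of $\A^c$ by
\[
 q(\theta)^{1/2}(\E\|Z\|^4)^{1/4}\,\P_\theta(\A^c)^{1/4}
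 \le Cv\,\P_\theta(\A^c)^{1/4}\le0.2v
\]
for small $\eta_0$. Now apply \eqref{vn} and then H\"older's inequality,
with exponents $2,4,4$, to $s_i(m)^{1/2}\cdot s_i(m)^{1/2}\cdot s_i(Z)$.
Together with \eqref{four}, this yields
\[
 \frac v4\le\E_\theta\Big[1_\A\sum_is_i(m)s_i(Z)\Big]
 \le\big(\E_\theta[1_\A\|m\|_1]\big)^{1/2}\,q(\theta)^{1/4}\,
 (3N\nu^4)^{1/4}.
\]
Because $q(\theta)\le Cv^2/n$ and $n=N\nu^2$, it follows that
$\E_\theta[1_\A\|m\|_1]\ge cv/\nu$.

The vectors $s(T)$ and $s(m)$ are both decreasing. Chebyshev's sum
inequality, \eqref{qb} and \eqref{T1} thus give
\[
 \beta(\theta)\ge\frac1N\,\E_\theta\big[\|T\|_1\|m\|_1\big]
 \ge\frac{cKv^2}{n}.
\]
This contradicts \eqref{all} once $K$ exceeds a universal constant. We
arrange this by taking $\rho$ small in model (M) and $\eta_0$ small in
model (V). Hence $S(\theta)\ge0$.

\medskip\noindent
\textbf{Large Risk Case.} Fix $\eta>0$ and assume that $v\ge\eta n$. We
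prove the stronger statement that, for all large $N$, the estimator is
$(\frac12+c')$-Bayes with $c'=c'(\eta,\Lambda)>0$.

Let $L:=900$, $\sigma_0:=1/(20000L)$ and $\one:=(1,\dots,1)\in\K$. Note
that $\|\nu\one\|^2=n$. By Lemma \ref{basic}(2),
$D(L\nu\one)=\sigma\nu\one$ for some $\sigma\ge0$. We distinguish two
possibilities.

\smallskip
\emph{1. $\sigma\le\sigma_0$.} In this case $T$ is close to the identity.
If $s_1(x)\le L\nu$, then $s(x)$ is a convex combination of sign changes
of $L\nu\one$, and so
\[
 \|D(x)\|^2\le2V(x)\le2V(L\nu\one)\le2\sigma Ln\le10^{-4}n .
\]
The squared distance of an arbitrary $x$ from $\{s_1\le L\nu\}$ is at most
$\|x\|_4^4/(L\nu)^2$. Since $D$ is $1$-Lipschitz, \eqref{four} implies
\begin{equation}\label{nearid}
 \big(\E\|D(aZ)\|^2\big)^{1/2}\le\big(0.01+\sqrt{75}/L\big)\sqrt n
 \le0.02\sqrt n\qquad\text{for }0\le a\le\sqrt5 .
\end{equation}
Let $Z'$ be an independent copy of $Z$. Let $w$ be the law of
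$\vartheta:=T(2Z')$, and let $X=\vartheta+Z$. Then
$T(X)-\vartheta=Z-D(X)$ and
$\|D(X)\|\le\|D(2Z'+Z)\|+\|D(2Z')\|$. Hence $\int R\,dw\le1.04^2n$.

For the Bayes risk we use the van Trees argument \citep{GL}. The negative
gradient, in the first variable, of the log density of $(Z',X)$ is
$\xi:=Z'-2\nabla T(2Z')^TZ$. Thus $\E[\xi\mid X]=0$, and
$\E\|\xi\|^2\le5n$ because $T$ is $1$-Lipschitz. By \eqref{nearid},
\[
 \E\ip{\vartheta-\E[\vartheta\mid X]}{\xi}=\E\ip\vartheta{Z'}\ge1.98n .
\]
The Cauchy--Schwarz inequality gives $\Rba(w)\ge1.98^2n/5$. The estimator
is therefore $0.7$-Bayes.

\smallskip
\emph{2. $\sigma>\sigma_0$.} Let $\delta\in(0,1/2)$ be chosen later. By
\eqref{vn}, the map $\theta\mapsto(1-\delta)\E_\theta s(T)$ is a strict
contraction of $\Theta\cap\K$ into itself. Let $\theta$ be its fixed
point, and put
\[
 t:=\E_\theta s(T),\qquad x:=\E_\theta s(X).
\]
Since $\theta=(1-\delta)t$ and
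$\|t\|^2\le\E_\theta\|X\|^2=\|\theta\|^2+n$, we have
$\|\theta\|^2+n\le n/\delta$. It follows that
$\|t-\theta\|^2\le\delta n$. Lemma \ref{var} gives $\Var s(X)\le\delta n$
when $N$ is large in terms of $\delta$. As $s(T)=T(s(X))$ is a
$1$-Lipschitz function of $s(X)$, we conclude that
\begin{equation}\label{close}
 \E_\theta\|s(T)-\theta\|^2\le2\delta n,\qquad
 \mu_2(x)\ge\mu_2(\theta)+\tfrac12 .
\end{equation}
We now verify the hypotheses of Lemma \ref{strict}, with constants that do
not depend on $\delta$.

Convexity of $V$ at the point $L\nu\one$ gives
$\E_\theta V(X)=\E_\theta V(s(X))\ge\sigma n(\mu_1(x)-L)$. On the other
hand, Lemma \ref{basic}(3) gives
$2\E_\theta V(X)\le\E_\theta\|X\|^2-\|t\|^2\le n$. Hence
\begin{equation}\label{mu1}
 \mu_1(x)\le L+\frac1{2\sigma_0}.
\end{equation}
By Lemma \ref{basic}(2), the vector
$y:=x-\theta=\E_\theta s(D(X))+\delta t$ lies in $\K$. Write
$J_k:=N^{-1}\sum_i(y_i/\nu)(x_i/\nu)^k$. We have
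$x_i^2-\theta_i^2\le2y_ix_i$ and $y_ix_i^3\le x_i^4-\theta_i^4$. Thus
\eqref{close}, \eqref{four} and Jensen's inequality yield
\[
 J_1\ge\tfrac14,\qquad J_3\le6\mu_2(\theta)+3\le6\mu_2(x).
\]
The sequences $(y_i)$ and $(x_i^2)$ are both decreasing. Chebyshev's sum
inequality with weights $x_i$ gives $J_1\mu_3(x)\le\mu_1(x)J_3$.
Therefore
\[
 \mu_3(x)\le24\mu_1(x)\mu_2(x)\le24\mu_1(x)^{3/2}\mu_3(x)^{1/2}.
\]
With \eqref{mu1}, this shows that $\mu_3(\theta)\le\mu_3(x)\le C_1$ for a
universal $C_1$. In particular, $\|\theta\|^2\le Cn$.

For the lower bound, observe that $u\mapsto\E\phi(u+Z)$ is convex and
even. Lemma \ref{basic}(3) then gives
\[
 \frac{\eta n}2\le\E\phi(Z)\le\E_\theta\phi(X)\le\E_\theta\ip TX
 \le\big(Cn\,\E_\theta\|T\|^2\big)^{1/2}.
\]
By \eqref{close}, $\mu_2(\theta)\ge c\eta^2$ whenever $\delta$ is at most
a small multiple of $\eta^2$.

Lemma \ref{strict} now gives $\Delta(\theta)\ge c_2n$, where $c_2$ depends
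only on $\eta$ and $\Lambda$. Replace $s(T)$ by $\theta$ in \eqref{qb} and
\eqref{S}. Using \eqref{close} and $\|m\|\le\|\theta\|\le C\sqrt n$, we
obtain
\[
 S(\theta)\ge2\Delta(\theta)-C\sqrt\delta\,n\ge c_2n
\]
for a small enough $\delta=\delta(\eta,\Lambda)$. Finally, $v\le n$, so
$R(\theta)\le Cn$ by Lemma \ref{basic}(4). Hence
$\Rba(w_\theta)\ge(\frac12+c')R(\theta)$. \qed

\section{Proof of Theorem \ref{sharp}}\label{eg}

Part 2 was proved in the Large Risk Case above. The lower bounds on $\Rnm$
in parts 1 and 3 follow from Theorem \ref{main}. For the upper bounds, we
extend the interval example of \citet{CGZ} to Euclidean balls, which are
invariant in both models.

Let $\Theta=\{x:\|x\|\le a\}$, let $f\equiv0$, and put
$\gamma:=\E\min(1,a/\|Z\|)$. By the inequality of \citet{And}, a shift
cannot increase the standard Gaussian measure of a centered ball. Hence
$\E\min(1,a/\|u+Z\|)\le\gamma$ for every $u$. In particular,
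\[
 a^2(1-\gamma)\le a^2\,\P_\theta(\|X\|\ge a)\le\E_\theta\|T\|^2\le a^2 .
\]
The Jacobian of $T$ at $x$ has operator norm at most $\min(1,a/\|x\|)$,
and $\E T(Z)=0$. Therefore
\[
 \E_\theta\ip T\theta=\int_0^1\E\ip{\nabla T(r\theta+Z)\theta}{\theta}\,dr
 \le\gamma\|\theta\|^2 .
\]
It follows that $R(\theta)\ge(2-3\gamma)\|\theta\|^2$ on $\Theta$. Also
$R(0)>0$. When $\gamma<2/3$, the estimator $\dr\equiv0$ shows that
\[
 \Rnm(\Theta;0)\le\frac1{2-3\gamma}.
\]
We have $\gamma\to0$ when $a\to0$ with $n$ fixed, and also when
$n\to\infty$ with $a=o(\sqrt n)$. This proves parts 1 and 3. \qed

\section{Proofs of the Lemmas in Section \ref{rsk}}\label{prr}

\begin{proof}[Proof of Lemma \ref{basic}]
\textbf{1.} The vector $u$ is a convex combination of sign changes of
$s(x)$.

\textbf{2.} This is standard; see \citet{Lew}. Equivariance follows by
differentiating $F(gx)=F(x)$. In model (M), a diagonal $x$ is fixed by
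changing the signs of row $i$ and column $i$ together, and by changing the
sign of any column $j>N$. So $\nabla F(x)$ is fixed by these maps too, and
is diagonal. Now let $x\in\K$, and let $g$ be a transposition or a single
sign change. Convexity gives
$\ip{\nabla F(x)-g\nabla F(x)}{x-gx}\ge0$. If $gx=x$, then
$g\nabla F(x)=\nabla F(x)$. These two facts give all the inequalities that
define $\K$.

\textbf{3.} By convexity and symmetry, $0\in\Theta$ and $f$ is minimized
at zero. Let
$V(x):=\min_{\alpha\in\Theta}\{\frac12\|x-\alpha\|^2+f(\alpha)-f(0)\}$ and
$\phi(x):=\frac12\|x\|^2-V(x)$. By the decomposition of \citet{Mor}, these
functions are convex, with $1$-Lipschitz gradients $D$ and $T$. They are
invariant and vanish at zero, so zero is their minimum value. The upper
bounds follow from convexity. For the lower bounds, note that
$0\le\phi(x-T(x))\le\phi(x)-\frac12\|T(x)\|^2$, and likewise for $V$.

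\textbf{4.} We have $\|T(\theta+Z)\|\le\|T(Z)\|+\|\theta\|$. The same bound
holds for the norm of
$T(\theta+Z)-\theta=T(Z)+D(Z)-D(\theta+Z)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{second}]
Let $\vartheta\sim w_\theta$ and $Y_u:=\sqrt u\,\vartheta+Z$. The function
$q_u:=\E\|\E[\vartheta\mid Y_u]\|^2$ is nondecreasing in $u$, and
$q_1=q(\theta)$. The formula of \citet{GSV} states that
$I(\vartheta;Y_u)=\frac12\int_0^u(\|\theta\|^2-q_r)\,dr$. Equivalently, the
Kullback--Leibler divergence of the law of $Y_u$ from that of $Z$ is
$\frac12\int_0^uq_r\,dr$. By Jensen's inequality, this divergence is at
most the logarithm of the second moment of the likelihood ratio under the
law of $Z$. Taking $u=5/4$, we get
\begin{equation}\label{sm}
 q(\theta)\le8\log\int_Ge^{5\ip\theta{g\theta}/4}\,dg .
\end{equation}

In model (V), the integral equals
$\E\prod_i\cosh(5\theta_i\theta_{\pi(i)}/4)$ for a uniform permutation
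$\pi$. The variables $\theta_{\pi(i)}$ are negatively associated
\citep{JP}. So the expectation of a product of nonnegative nondecreasing
functions of these variables, one for each $i$, is at most the product of
the expectations. Since $\cosh z\le1+z^2e^z/2$ for $z\ge0$,
\[
 q(\theta)\le\frac{25}{4n}\sum_{i,j}\theta_i^2\theta_j^2
 e^{5\theta_i\theta_j/4},
\]
which implies the first claim.

In model (M), $\ip\theta{g\theta}=\sum_{i,j\le N}\theta_i\theta_jO_{ij}Q_{ij}$
with independent Haar matrices $O$ and $Q$. We realize them as the polar
factors of independent square standard Gaussian matrices $\Gamma$ and
$\Gamma'$. Then $\E[\Gamma\mid O]=a_NO$, where $a_N=\E\|\Gamma\|_1/N$.
H\"older's inequality gives
$N^2\le(\E\|\Gamma\|_1)^{2/3}(3N^3)^{1/3}$, so $a_N^2\ge N/3$. Likewise,
$\E[\Gamma'\mid Q]=a_MQ$ with $a_M^2\ge M/3$. Put
\[
 z_{ij}:=\frac{5\theta_i\theta_j}{4a_Na_M}\le\frac{4\theta_i\theta_j}{\sqrt n}
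 \le\frac49 .
\]
By Jensen's inequality, the integral in \eqref{sm} is at most
\[
 \E\exp\Big(\sum_{i,j}z_{ij}\Gamma_{ij}\Gamma'_{ij}\Big)
 =\prod_{i,j}(1-z_{ij}^2)^{-1/2}\le\exp\Big(\sum_{i,j}z_{ij}^2\Big)
 \le e^{16\|\theta\|^4/n}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{tail}]
Lemma \ref{basic}(4) gives $\E_\theta\|T\|^2\le1.21\epsilon n$.

\textbf{1.} Choose an index $j$ with
$\theta_j^2+\E_\theta T_j^2\le3\epsilon$. The function
$\xi(z):=|T_j(\theta+z)|$ is $1$-Lipschitz. Fix $i$ and put $r:=\theta_i$.
Exchanging coordinates $i$ and $j$ shows that $|T_i(\theta+Z)|$ has the law
of $\xi(Z+u)$ for a vector $u$ with
\[
 \|u\|=\sqrt2\,|\theta_i-\theta_j|\le\sqrt2\,r+\sqrt{6\epsilon}.
\]
It suffices to prove that
$\E\chi(\xi(Z+u))\le C\epsilon+\chi(r)/4$, and then to sum over $i$.

Let $\Pb$ be the standard normal tail function. Define $y$ by
$\Pb(y)=3\epsilon\lambda^2$, so that $y/\lambda\to1$ as $\epsilon\to0$. We
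have $\E\min(1,\lambda^2\xi(Z)^2)\le\Pb(y)$, and in particular
$\P(\xi(Z)>1/\lambda)\le\Pb(y)$. The Gaussian isoperimetric inequality
\citep{Led} therefore gives
$\P(\xi(Z)>1/\lambda+t)\le\Pb(y+t)$ for $t\ge0$. By the Neyman--Pearson
lemma, a $[0,1]$-valued function with mean at most $\Pb(z)$ at $Z$ has mean
at most $\Pb(z-\|u\|)$ at $Z+u$. Splitting $\chi$ at $1/\lambda$, we obtain
\begin{align}
 \E\chi(\xi(Z+u))
 &\le\frac{e^{4/5}}{\lambda^2}\Pb(y-\|u\|)
 +\int_0^\infty\chi'(1/\lambda+t)\,\Pb(y+t-\|u\|)\,dt\nonumber\\
 &\le\frac C{\lambda^2}\sup_{t\ge0}\ e^{0.9\lambda t}\,\Pb(y+t-\|u\|).
 \label{sup}
\end{align}
The last step uses
$\chi'(1/\lambda+t)\le C\lambda^{-1}(1+\lambda t)^2e^{0.8\lambda t}$.

Suppose that $r\le1/\lambda$. For small $\epsilon$, we then have
$\|u\|\le2/\lambda$ and $y-\|u\|\ge0.9\lambda$. The normal hazard rate at
$z\ge0$ lies between $z$ and $z+1$. So the supremum in \eqref{sup} is
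attained at $t=0$ and is at most $C\Pb(y)$. Hence \eqref{sup} is at most
$C\epsilon$.

Suppose instead that $1/\lambda<r\le5\lambda/8$. We use the bound
$\Pb(z)\le e^{-az+a^2/2}$, valid for all real $z$, with $a=0.9\lambda$.
The supremum in \eqref{sup} is then at most
\[
 \exp\big(0.9\sqrt2\,\lambda r-0.495\lambda^2+o(\lambda^2)\big)
 \le\exp\big(0.8\lambda r-0.1\lambda^2\big)
\]
for small $\epsilon$, because $(0.9\sqrt2-0.8)\cdot\frac58<0.3$. Since
$\chi(r)\ge\lambda^{-2}e^{0.8\lambda r}$, the bound \eqref{sup} is at most
$\chi(r)/4$ for small $\epsilon$.

\textbf{2.} Let $b=\rho\sqrt N$. By the theorem of \citet{MP}, if $M/N$
converges to $\ell\in[1,\Lambda]$, then the empirical law of
$s(Z)/\sqrt N$ converges to a law whose support has right endpoint
$1+\sqrt\ell$. This limit is continuous in $\ell$. By compactness, there
is $\alpha=\alpha(\rho,\Lambda)\in(0,1/4)$ such that, with
$k:=\lceil\alpha N\rceil$ and $N$ large,
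\begin{equation}\label{edge}
 \E s_{2k}(Z)\ge\sqrt N+\sqrt M-b/8 .
\end{equation}

Next we bound $s_1(X)$. Let $\zeta\in\R^N$ and $\zeta'\in\R^M$ be
independent standard Gaussian vectors. The Sudakov--Fernique inequality
says that, of two Gaussian processes with equal means, the one with larger
increment variances has the larger expected supremum \citep{Vit}. It gives
\[
 \E_\theta s_1(X)\le\E\sup_{\|u\|=\|u'\|=1}
 \big(u^T\theta u'+\ip\zeta u+\ip{\zeta'}{u'}\big).
\]
Let $\bar\zeta,\bar\zeta'$ be the corresponding unit vectors, and put
$a=\|u-\bar\zeta\|$ and $a'=\|u'-\bar\zeta'\|$. The expression in
parentheses is at most
\[
 \bar\zeta^T\theta\bar\zeta'+b(a+a')+\|\zeta\|(1-a^2/2)
 +\|\zeta'\|(1-a'^2/2).
\]
Maximize over $a$ and $a'$, and use $\E\|\zeta\|^{-1}\le(N-2)^{-1/2}$ and
the same bound for $\zeta'$. For $N\ge3$ and $\rho\le1/16$, we get
\begin{equation}\label{top}
 \E_\theta s_1(X)\le\sqrt N+\sqrt M+\frac{b^2}{\sqrt{N-2}}
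 \le\sqrt N+\sqrt M+b/8 .
\end{equation}

Because $s(X)-s(T)=s(D(X))$ is decreasing,
$s_1(T)\le s_k(T)+s_1(X)-s_k(X)$. Weyl's inequality gives
$s_k(X)\ge s_{2k}(Z)-\theta_k$. Also
$s_k(T)+\theta_k\le(\|T\|+\|\theta\|)/\sqrt k$. With \eqref{edge} and
\eqref{top}, these bounds yield
\[
 \E_\theta s_1(T)\le b/4+3\sqrt{\epsilon\Lambda N/\alpha}\le b/2
\]
for small $\epsilon$. As $s_1(T)$ is a $1$-Lipschitz function of $Z$,
Gaussian concentration gives
$\P_\theta(s_1(T)>b+t)\le e^{-(b/2+t)^2/2}$ for $t\ge0$. Hence
$N\,\E_\theta(s_1(T)^2-b^2)_+\le\rho^4/\Lambda$ for large $N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{var}]
Each $s_i$ is $1$-Lipschitz, so the Gaussian Poincar\'e inequality gives
$\Var s(X)\le N$. This suffices in model (M), where $N\le\sqrt n$.

In model (V), let $X'$ be an independent copy of $X$. For $a>0$, write
$s=s\wedge a+(s-a)_+$. We have
\[
 \|s(X)\wedge a-s(X')\wedge a\|^2\le a\int_0^a
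 \big|\#\{i:|X_i|>z\}-\#\{i:|X_i'|>z\}\big|\,dz .
\]
The difference of the counts is centered and has variance at most $N/2$.
So the right side has expectation at most $a^2\sqrt N$. By \eqref{vn} and
the Poincar\'e inequality,
\[
 \E\|(s(X)-a)_+-(s(X')-a)_+\|^2\le2\sum_i\Var(|X_i|-a)_+
 \le2\sum_i\P(|X_i|>a).
\]
Since $\Var s(X)=\frac12\E\|s(X)-s(X')\|^2$, we conclude that
$\Var s(X)\le a^2\sqrt N+2\E\|X\|^2/a^2$. Take
$a^2=N^{-1/4}(\E\|X\|^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{strict}]
\emph{Model (V).} Let $\vartheta\sim w_\theta$ and $X=\vartheta+Z$. Put
$r_i:=|\vartheta_i|$ and $p_i:=\tanh(r_i|X_i|)$. Conditioning first on all
the $r_i$ shows that $|m_i|=\E[r_ip_i\mid X]$. By \eqref{vn},
$\ip\theta{s(m)}\ge\sum_ir_i|m_i|$. The Cauchy--Schwarz inequality now
gives
\[
 \Delta(\theta)\ge\sum_i\E\Big(\E[r_ip_i\mid X]\,\E[r_i(1-p_i)\mid X]\Big)
 \ge\sum_i\Big(\E\,r_i\sqrt{p_i(1-p_i)}\Big)^2
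 =n\Big(\frac1n\sum_j\omega(\theta_j)\Big)^2 .
\]
Here $\omega(r):=r\,\E\sqrt{p(1-p)}$ with $p=\tanh(r|r+Z_1|)$. This function
is continuous and positive on $(0,\infty)$.

Let $a:=4C_1/c_1$. Coordinates below $\sqrt{c_1}/2$ contribute at most
$c_1/4$ to $\mu_2(\theta)$, and so do coordinates above $a$. Hence at
least a fraction $c_1/(2a^2)$ of the coordinates lie in
$[\sqrt{c_1}/2,a]$. On this interval $\omega$ is bounded away from zero,
which proves the claim.

\emph{Model (M).} We work under $\E_\theta$ and rotate $\theta$ slightly
towards the noise. For $i<j\le N$, let $B_{ij}$ have entry $1$ at $(i,j)$,
entry $-1$ at $(j,i)$ and zeros elsewhere. Its size is determined by the
context. Define the skew-symmetric $N\times N$ matrix
$\Xi:=\sum_{i<j}\ip Z{B_{ij}}B_{ij}$. The operator norm of an $N\times N$
standard Gaussian matrix has mean at most $2\sqrt N$ and variance at most
one. So $\E\|\Xi\|_{\rm op}^2\le20N$.

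For $\tau>0$, inequality \eqref{vn} gives
$\ip\theta{s(m)}\ge\ip{e^{\tau\Xi}\theta}{m}$. Also
$\|e^{\tau\Xi}-I-\tau\Xi\|_{\rm op}\le\tau^2\|\Xi\|_{\rm op}^2/2$ and
$\|m\|\le\|\theta\|$. Therefore
\begin{equation}\label{rot}
 \Delta(\theta)\ge\tau\,\E_\theta\ip{\Xi\theta}m-10\tau^2N\|\theta\|^2 .
\end{equation}
Let $\Psi(u):=\E m(u+Z)$ and $\psi:=\Psi(\theta)$. The map $\Psi$ is the
gradient of a smooth convex invariant function, so $\psi\in\K$. For
$B=B_{ij}$, equivariance gives
$\Psi(e^{tB}\theta e^{tB})=e^{tB}\psi e^{tB}$. Differentiating at $t=0$,
we get
\[
 (\theta_i+\theta_j)\nabla\Psi(\theta)[B]=(\psi_i+\psi_j)B .
\]
Since $\ip{B\theta}B=\theta_i+\theta_j$, Gaussian integration by parts
yields
\[
 \E_\theta\big[\ip ZB\ip{B\theta}m\big]=\ip{B\theta}{\nabla\Psi(\theta)[B]}
 =\psi_i+\psi_j .
\]
If $\theta_i=\theta_j=0$, this still holds because both sides vanish.
Summing over $i<j$ gives $\E_\theta\ip{\Xi\theta}m=(N-1)\|\psi\|_1$. We
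optimize \eqref{rot} over $\tau$ and obtain
\begin{equation}\label{dl}
 \Delta(\theta)\ge\frac{(N-1)^2\|\psi\|_1^2}{40N\|\theta\|^2}
 \ge\frac{n\,\mu_1(\psi)^2}{160\Lambda\,\mu_2(\theta)} .
\end{equation}

It remains to bound $\mu_1(\psi)$ from below. By \eqref{qb} and the
Cauchy--Schwarz inequality,
$\ip\psi\theta=q(\theta)\ge\|\theta\|^4/(\|\theta\|^2+n)$. Split the sum
$\ip\psi\theta$ according to whether $\theta_i\le a\nu$, and use
$\mu_2(\psi)\le\mu_2(\theta)\le C_1^{2/3}$. This gives
\[
 \frac{c_1^2}{1+c_1}\le\frac{\ip\psi\theta}n
 \le a\,\mu_1(\psi)+C_1^{1/3}\sqrt{C_1/a}\qquad\text{for every }a>0 .
\]
For a large enough $a$, this bounds $\mu_1(\psi)$ below in terms of $c_1$
and $C_1$ only. The claim follows from \eqref{dl}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{And}
Anderson, T. W. (1955). The integral of a symmetric unimodal function over
a symmetric convex set and some probability inequalities.
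\emph{Proc. Amer. Math. Soc.} 6, 170--176.

\bibitem[Blau and Michaeli(2018)]{BM}
Blau, Y. and T. Michaeli (2018). The perception-distortion tradeoff. In
\emph{IEEE Conference on Computer Vision and Pattern Recognition}.

\bibitem[Celentano(2021)]{Cel}
Celentano, M. (2021). Approximate separability of symmetrically penalized
least squares in high dimensions: characterization and consequences.
\emph{Inf. Inference} 10.

\bibitem[Chatterjee(2014)]{Cha}
Chatterjee, S. (2014). A new perspective on least squares under convex
constraint. \emph{Ann. Statist.} 42, 2340--2381.

\bibitem[Chen et~al.(2017)]{CGZ}
Chen, X., A. Guntuboyina and Y. Zhang (2017). A note on the approximate
admissibility of regularized estimators in the Gaussian sequence model.
arXiv:1703.00542.

\bibitem[Freirich et~al.(2021)]{FMM}
Freirich, D., T. Michaeli and R. Meir (2021). A theory of the
distortion-perception tradeoff in Wasserstein space. In \emph{Advances in
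Neural Information Processing Systems} 34.

\bibitem[Gill and Levit(1995)]{GL}
Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

\bibitem[Guo et~al.(2005)]{GSV}
Guo, D., S. Shamai and S. Verd\'u (2005). Mutual information and minimum
mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}
51, 1261--1282.

\bibitem[Joag-Dev and Proschan(1983)]{JP}
Joag-Dev, K. and F. Proschan (1983). Negative association of random
variables with applications. \emph{Ann. Statist.} 11, 286--295.

\bibitem[Kur et~al.(2023)]{KPR}
Kur, G., E. Putterman and A. Rakhlin (2023). On the variance,
admissibility, and stability of empirical risk minimization.
arXiv:2305.18508.

\bibitem[Ledoux(2001)]{Led}
Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}.
American Mathematical Society.

\bibitem[Lewis(1995)]{Lew}
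Lewis, A. S. (1995). The convex analysis of unitarily invariant matrix
functions. \emph{J. Convex Anal.} 2, 173--183.

\bibitem[Marchenko and Pastur(1967)]{MP}
Marchenko, V. A. and L. A. Pastur (1967). Distribution of eigenvalues for
some sets of random matrices. \emph{Math. USSR-Sb.} 1, 457--483.

\bibitem[Moreau(1965)]{Mor}
Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bull. Soc. Math. France} 93, 273--299.

\bibitem[Vitale(2000)]{Vit}
Vitale, R. A. (2000). Some comparisons for Gaussian processes.
\emph{Proc. Amer. Math. Soc.} 128, 3043--3046.

\end{thebibliography}

\end{document}
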